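# A fifth-root law for the REHSS preconditioner on two-dimensional Stokes problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case number of GMRES steps with the relaxed HSS preconditioner REHSS, applied exactly to inf-sup stable discretizations of the two-dimensional Stokes problem on quasi-uniform meshes, without rescaling the matrices. For a fixed tolerance, $O(1+\alpha^{-1/5})$ steps suffice on every mesh, where $\alpha$ is the parameter, and the exponent $1/5$ is optimal. The count stays bounded under refinement exactly when $\alpha/h^2$ stays away from zero. For the HSS and RHSS preconditioners it is unbounded for every choice of the parameter. On a marker-and-cell model problem we find the growth exponents of all three counts for every power law $\alpha=h^s$.

**Keywords:** Saddle point problems, HSS preconditioner, Stokes problem, GMRES, mesh independence.

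**MSC:** 65F08, 65F10.

## 1. Introduction

A discretization of the Stokes equations with mesh size $h$ leads to a linear system

$$
\mathcal Au=b,\qquad \mathcal A=\begin{bmatrix}A&B^T\\-B&0\end{bmatrix},\tag{1.1}
$$

in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has full row rank.

Benzi and Golub [5] derived a preconditioner for (1.1) from the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai et al. [2]. Simoncini and Benzi [15] bounded the resulting eigenvalues, and Benzi et al. [4] obtained mesh-independent convergence for the mixed Poisson problem. Cao et al. [7] proposed a relaxed version, RHSS. Salkuyeh and Masoudi [14] proposed a second one, REHSS, and proved that the associated Krylov subspaces have dimension at most $m+1$. A related family has been analysed by Hezari et al. [12].

The experiments in [14] show that REHSS depends only weakly on its parameter $\alpha$. They also contain an effect which is not discussed there. For $\alpha=10^{-4}$, the channel problem takes $3,5,6,5,4$ restarts on five successively refined grids, so refinement first makes the problem harder and then easier. We therefore ask: *for a given $\alpha$, which mesh is the worst, and how many steps does it need?*

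For stable two-dimensional discretizations and tolerance $e^{-L}$, we prove that no mesh needs more than $C(L+L^{4/5}\alpha^{-1/5})$ steps. This order is attained, as $\alpha\to0$, within the class of matrices considered. On a marker-and-cell (MAC) model problem with fixed tolerance, the worst mesh has $h=\alpha^{3/10+o(1)}$ and needs $\alpha^{-1/5+o(1)}$ steps. On the same problem, optimally tuned HSS needs $h^{-1/2+o(1)}$ steps and optimally tuned RHSS needs $h^{-2/3+o(1)}$. To our knowledge, no lower bounds of this kind were available for these preconditioners.

Some ingredients are known. The equivalence of the Stokes Schur complement to the pressure mass matrix [8] lies behind the good behaviour for $\alpha\ge ch^2$. Removing large eigenvalues one at a time goes back to Axelsson and Lindskog [1], and Spielman and Woo [16] obtained a cube-root count in this way. Francesconi et al. [9] study GMRES bounds for convection-diffusion problems in terms of Laplace eigenvalues. Sharp lower bounds for conjugate gradients are known when the number of steps is proportional to the dimension [13], and for constructed power-law spectra [17]. Here the number of steps is much smaller than the dimension and the spectrum is dictated by the grid. We handle this with a multiplier argument of a kind that is classical for entire functions [6].

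Norms are Euclidean unless indicated, and $\lambda_j(X)$ is the $j$th smallest eigenvalue of a symmetric matrix $X$. The letters $c,C$ denote positive constants independent of $h$ and $\alpha$, and also of the tolerance unless it is declared fixed. We write $x\asymp y$ for $cy\le x\le Cy$. A *residual polynomial* is a real polynomial with $p(0)=1$, and $\mathbb P_k$ consists of those of degree at most $k$.

Section 2 recalls the preconditioners and states our assumptions. Section 3 treats general discretizations, and Section 4 proves the sharpness results. Section 5 compares the theory with published experiments, and Section 6 concludes.

## 2. A review of the preconditioners and the Stokes matrices

### 2.1. The preconditioned matrices

The preconditioners $\mathcal P_{HSS}$, $\mathcal P_{RHSS}$ and $\mathcal P_{REHSS}$ are, in this order,

$$
\begin{bmatrix}A+\alpha I&B^T+\frac1\alpha AB^T\\-B&\alpha I\end{bmatrix},\qquad
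\begin{bmatrix}A&\frac1\alpha AB^T\\-B&0\end{bmatrix},\qquad
\begin{bmatrix}A&AB^T\\-B&\alpha I\end{bmatrix},
$$

with $\alpha>0$. Let $S=BA^{-1}B^T$, and for $\alpha\ge0$ put

$$
\hat A_\alpha=(\alpha I+BB^T)^{-1}S,\qquad
\tilde A_\alpha=\big(I-B^T(\alpha I+BB^T)^{-1}B\big)A^{-1}B^T .
$$

Direct multiplication gives (see [7, 14])

$$
\mathcal P_{REHSS}^{-1}\mathcal A=\begin{bmatrix}I&\tilde A_\alpha\\0&\hat A_\alpha\end{bmatrix},\qquad
\mathcal P_{RHSS}^{-1}\mathcal A=\begin{bmatrix}I&\tilde A_0\\0&\alpha\hat A_0\end{bmatrix}.\tag{2.1}
$$

For $\mathcal T=\mathcal P^{-1}\mathcal A$, the worst relative residual of left preconditioned GMRES after $k$ steps is

$$
\psi_k(\mathcal T)=\max_{\|v\|=1}\ \min_{p\in\mathbb P_k}\|p(\mathcal T)v\| .
$$

Clearly $\psi_{2k}\le\psi_k^2$. Throughout, $0<\varepsilon\le1/4$, $L=\log(1/\varepsilon)$, and $K$ is the least $k$ with $\psi_k\le\varepsilon$. A subscript on $K$ names the preconditioner.

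For a finite set $\Sigma$, let $E_k(\Sigma)=\min_{p\in\mathbb P_k}\max_\Sigma|p|$. A symmetric matrix with spectrum $\Sigma$ has $\psi_k=E_k(\Sigma)$ [10]. Hence, if $\mathcal T$ has spectrum $\Sigma$ and a real eigenvector matrix of condition number at most 2, then

$$
\tfrac12E_k(\Sigma)\le\psi_k(\mathcal T)\le2E_k(\Sigma).\tag{2.2}
$$

We also use the Chebyshev residual polynomial for $[1,\kappa]$. Its zeros lie in this interval, its modulus is at most 1 on $[0,\kappa]$, and degree $C\sqrt\kappa L$ makes its modulus at most $\varepsilon$ on $[1,\kappa]$.

### 2.2. The Stokes matrices

We assume that

- **(A1)** $ch^2j\le\lambda_j(A)\le C$ for $1\le j\le n$;
- **(A2)** $ch^2I\le S\le Ch^2I$;
- **(A3)** $m\ge ch^{-2}$, and $\lambda_j(BB^T)\le Ch^4j$ for $1\le j\le m$.

These conditions hold for conforming inf-sup stable elements, such as Q2–P1, on quasi-uniform meshes of a Lipschitz polygon. Here the velocity vanishes on at least one side, and the bases have mass matrices uniformly equivalent to $h^2I$. The pressure space has first-order approximation in $L^2$ and is restricted to mean zero for enclosed flow.

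Indeed, (A1) follows from the min-max principle, Weyl's law and the inverse inequality. Condition (A2) expresses inf-sup stability and boundedness of the divergence [8].

For (A3), let $w$ have mean zero and lie in the span of the first $j+1$ Dirichlet eigenfunctions of the Laplacian. In $L^2$ norms, $\|\nabla w\|\le C\sqrt j\,\|w\|$. If $j\le ch^{-2}$, the projection $w_h$ onto the pressure space satisfies $\|w-w_h\|\le Ch\|\nabla w\|\le\|w\|/2$. Hence, for every discrete velocity $\mathbf v$,

$$
|(\operatorname{div}\mathbf v,w_h)|\le\|\mathbf v\|\|\nabla w\|+Ch^{-1}\|\mathbf v\|\|w-w_h\|\le C\sqrt j\,\|\mathbf v\|\|w_h\| .
$$

Thus $\|B^Ty\|\le Ch^2\sqrt j\,\|y\|$ on a $j$-dimensional subspace. For larger $j$, use $BB^T\le\|A\|S$.

From now on we write

$$
a=\alpha/h^2 .
$$

## 3. A bound valid on all meshes

Let $\mu_1(\alpha)\ge\dots\ge\mu_m(\alpha)$ be the eigenvalues of $\hat A_\alpha$.

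**Lemma 1.** *Assume (A1) and (A2). For $\alpha\ge0$,*

$$
\|\tilde A_\alpha\|\le C,\qquad c(a+h^2j)\le1/\mu_j(\alpha)\le C(a+1).
$$

*If (A3) also holds, then $1/\mu_j(\alpha)\asymp a+h^2j$ and $\lambda_j(A)\asymp h^2j$ for $j\le m$.*

*Proof.* The matrix $U=A^{-1/2}B^TS^{-1/2}$ has orthonormal columns. The first factor of $\tilde A_\alpha$ has norm at most 1, so $\|\tilde A_\alpha\|\le\|A^{-1/2}US^{1/2}\|\le C$. The numbers $1/\mu_j$ are the eigenvalues of

$$
S^{-1/2}(\alpha I+BB^T)S^{-1/2}=\alpha S^{-1}+U^TAU .
$$

By (A2), the first term lies between $caI$ and $CaI$. Cauchy interlacing gives $\lambda_j(A)\le\lambda_j(U^TAU)\le C$. Under (A3) we also have $\lambda_j(U^TAU)\le Ch^{-2}\lambda_j(BB^T)\le Ch^2j$. ∎

**Lemma 2.** *Let $\tau\ge1$ and $1\le x_j\le C\min\{\tau^2,h^{-2}/j\}$ for $j=1,\dots,m$. There is a residual polynomial $g$, with all zeros in $[1,\infty)$, such that $x_j|g(x_j)|\le\varepsilon$ for all $j$ and*

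$$
\deg g\le C\big(L+\min\{L\tau,(L/h)^{2/3}\}\big).
$$

*Proof.* Let $\kappa\ge1$ and $l=\lceil\sqrt\kappa\,\rceil$. The Fejér kernel

$$
f(\kappa\sin^2\phi)=\frac{\sin^2l\phi}{l^2\sin^2\phi}
$$

defines $f\in\mathbb P_{l-1}$ with $0\le xf(x)\le1$ on $[0,\kappa]$. Its zeros $\kappa\sin^2(i\pi/l)$, $0<i<l$, are at least $4\kappa/l^2\ge1$.

Let $g$ be the product of $f$, the Chebyshev polynomial for $[1,\kappa]$, and the factors $1-x/x_j$ with $x_j>\kappa$. Then $x_j|g(x_j)|\le\varepsilon$ for all $j$, and

$$
\deg g\le CL\sqrt\kappa+\#\{j:x_j>\kappa\}.
$$

The last term vanishes for $\kappa=C\tau^2$ and is always at most $Ch^{-2}/\kappa$. Take the better of $\kappa=C\tau^2$ and $\kappa=\max\{1,(Lh^2)^{-2/3}\}$. ∎

The next theorem limits the cost of a poorly chosen parameter.

**Theorem 1.** *Under (A1) and (A2), for every $\alpha>0$,*

$$
K_{REHSS}\le C\Big(L+\min\Big\{\frac{Lh}{\sqrt\alpha},\Big(\frac Lh\Big)^{2/3}\Big\}\Big)\le C\big(L+L^{4/5}\alpha^{-1/5}\big).\tag{3.1}
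$$

*Proof.* By Lemma 1 we can choose $\gamma=C(a+1)\ge1$ so that $x_j=\gamma\mu_j\ge1$. Since $h^2j\le C$,

$$
x_j\le\frac{C(a+1)}{a+h^2j}\le C\min\{1+1/a,\ h^{-2}/j\}.
$$

Take $g$ from Lemma 2 with $\tau^2=1+1/a$, and let $p(z)=(1-z)g(\gamma z)$. By (2.1),

$$
p(\mathcal P_{REHSS}^{-1}\mathcal A)=\begin{bmatrix}0&-\tilde A_\alpha\, g(\gamma\hat A_\alpha)\\0&(I-\hat A_\alpha)\,g(\gamma\hat A_\alpha)\end{bmatrix}.
$$

The matrix $S^{1/2}\hat A_\alpha S^{-1/2}$ is symmetric, and $S$ has bounded condition number. So the displayed matrix has norm at most $C\max_j(1+\mu_j)|g(x_j)|\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ gives the first inequality. The second follows from $\min\{x,y\}\le x^{2/5}y^{3/5}$. ∎

In particular, restarted GMRES with restart length at least $C(1+\alpha^{-1/5})$ divides the residual by at least 4 in each cycle, on every mesh.

For lower bounds we use the choice of signs in Bang's plank theorem [3].

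**Lemma 3.** *If a real matrix $\mathcal T$ has positive eigenvalues $x_0,\dots,x_k$ with $x_{i+1}\ge9x_i$, then $\psi_k(\mathcal T)>1/4$.*

*Proof.* Let $u_i$ be corresponding real unit left eigenvectors. Choose the signs in $v=\sum_i\pm2^{-i-1}u_i$ to maximize $\|v\|$. Then $\|v\|\le1$, and comparison with the vector obtained by changing the $i$th sign gives $|u_i^Tv|\ge2^{-i-1}$. Hence $|p(x_i)|\le2^{i+1}\|p(\mathcal T)v\|$. For $p\in\mathbb P_k$, Lagrange interpolation at zero yields

$$
1\le\sum_i|p(x_i)|\prod_{j\ne i}\frac{x_j}{|x_j-x_i|}\le\frac87\sum_i8^{-i}|p(x_i)|\le\frac{64}{21}\|p(\mathcal T)v\|.\qquad∎
$$

**Theorem 2.** *Assume (A1)–(A3). For all sufficiently small $h$ and every $\alpha>0$,*

$$
K_{REHSS}\ge c\log\frac{\alpha+h^2}{\alpha+h^4},\qquad K_{RHSS}\ge c\log\frac1h,\qquad K_{HSS}\ge c\log\frac1h .
$$

*Thus, for fixed $\varepsilon$ and $\alpha=\alpha(h)$, the count $K_{REHSS}$ is bounded as $h\to0$ if and only if $\liminf\alpha/h^2>0$.*

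*Proof.* By Lemma 1, $\mu_j/\mu_{j+1}\le C$ and $\mu_1/\mu_m\asymp(a+1)/(a+h^2)$. Select eigenvalues greedily so that successive ratios are at least 9. Lemma 3 then gives the first bound. The same argument for $\alpha\hat A_0$ gives the second.

For HSS, put $\Pi=B^T(\alpha^2I+BB^T)^{-1}B$ and consider the symmetric matrix

$$
Z(\omega)=A-\frac\alpha\omega(I-\Pi)-\alpha\omega\Pi,\qquad\omega\ge1 .
$$

Suppose $Z(\omega)z=0$ with $z\ne0$, and let $x=(I-\Pi)z\ne0$. Since $B^TBx=\alpha^2\Pi z$, the vector $v=[x;-\omega Bx/\alpha]$ satisfies $\mathcal P_{HSS}v=(1+\omega)\mathcal Av$. So $1/(1+\omega)$ is an eigenvalue of $\mathcal P_{HSS}^{-1}\mathcal A$.

Let $\nu(\omega)$, $n_1(t)$ and $n_2(t)$ count the negative eigenvalues of $Z(\omega)$, $A-tI$ and $A-t\Pi$. As $0\le\Pi\le I$ and $\omega\ge1$,

$$
\max\{n_1(\alpha/\omega),n_2(\alpha\omega)\}\le\nu(\omega)\le n_1(2\alpha/\omega)+n_2(2\alpha\omega).
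$$

The nonzero eigenvalues of $A^{-1}\Pi$ are the $\mu_j(\alpha^2)$. Therefore $n_2(t)$ counts those of the numbers $1/\mu_j(\alpha^2)\asymp\alpha^2/h^2+h^2j$ that are smaller than $t$. For small $h$ there are two cases.

- If $\alpha\le h^{3/2}$, set $\omega=h^2J/\alpha\ge1$ with $h^{-5/4}\le J\le h^{-7/4}$. Then $\alpha/\omega\le h^{9/4}$, so $n_1(2\alpha/\omega)=0$. Since $\alpha^2/h^2\le h=o(h^2J)$, we get $\nu\asymp J$.
- If $\alpha>h^{3/2}$, set $\omega=\alpha/(h^2J)\ge1$ with $h^{-1/4}\le J\le h^{-1/2}$. Then $\alpha\omega=o(\alpha^2/h^2)$, so $n_2(2\alpha\omega)=0$. Again $\nu\asymp J$.

In both cases there is a constant $C_0$ such that $\nu$ changes on every subinterval $[J,C_0J]$. Each such subinterval contains a point where $Z$ is singular. This provides $c\log(1/h)$ singular points $\omega\ge1$ with successive ratios at least 18, and Lemma 3 applies.

The last assertion follows from the first bound and Theorem 1. ∎

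**Remark.** By (2.1) and Lemma 1, $\mathcal P_{REHSS}^{-1}\mathcal A$ has norm at most $C(1+1/a)$, and its inverse has norm at most $C(1+a)$. The choice $\alpha\asymp h^2$ therefore gives $O(L)$ steps and also makes the preconditioned residual uniformly equivalent to the error.

## 4. Sharp iteration counts

### 4.1. Optimality of the fifth-root bound

The following lemma bounds a polynomial by its values on a set whose gaps may grow.

**Lemma 4.** *Let $k\ge1$, $q=8k$, $0<\delta\le1$, $\Theta\ge0$, and let $X\subset[0,\infty)$ be finite. Suppose that for each $t_0\in[0,2q]$ there is an integer $1\le r\le6q$ such that $[t_0,t_0+r/6]$ contains $r$ points of $X$ at mutual distances at least $\delta$, and*

$$
(r-1)\log(1/\delta)\le\Theta+t_0^2/(6q).
$$

*Then every real polynomial $f$ of degree at most $k$ satisfies*

$$
|f(-y^2)|\le2e^{\Theta+y}\max_{t\in X}|f(t^2)|,\qquad y\ge0 .
$$

*Proof.* Assume $f\ne0$, and put

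$$
F(t)=f(t^2),\qquad\Phi(t)=\Big(\frac{\sin(t/q)}{t/q}\Big)^q,\qquad H=F\Phi,\qquad M=\sup_{\mathbb R}|H| .
$$

The function $H$ is entire of exponential type 1 and bounded on $\mathbb R$. The Bernstein and Phragmén–Lindelöf inequalities [6] give $|H^{(r)}|\le M$ on $\mathbb R$ and $|H(iy)|\le Me^y$.

On $[-q,q]$ we have $|F|\le(\sin1)^{-q}M\le1.2^qM$. Since $\deg F\le q/4$, Chebyshev's growth bound gives, for $u=|t|/q\ge2$,

$$
|H(t)|\le1.2^qM(2u)^{q/4}u^{-q}\le(1.2/\sqrt2)^qM .
$$

As $H$ is even, it follows that $M=|H(t_0)|$ for some $t_0\in[0,2q]$.

Interpolate $H$ at the $r$ points belonging to $t_0$. The remainder at $t_0$ is at most $M(r/6)^r/r!\le M(e/6)^r\le M/2$. The moduli of the Lagrange basis polynomials at $t_0$ sum to at most

$$
\sum_{i=1}^r\frac{(r/6)^{r-1}}{\delta^{r-1}(i-1)!\,(r-i)!}=\frac{(r/3)^{r-1}}{\delta^{r-1}(r-1)!}\le\delta^{1-r}.
$$

The points lie in $[t_0,3q]$, where $|\Phi|\le e^{-t_0^2/(6q)}$ because $0\le\sin x/x\le e^{-x^2/6}$ on $[0,\pi]$. Hence $M\le2e^\Theta\max_X|F|$. Finally $\Phi(iy)\ge1$, so $|f(-y^2)|\le Me^y$. ∎

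**Theorem 3.** *For each $\varepsilon$ and all sufficiently small $\alpha$, there are $h$, $A$ and $B$, satisfying (A1)–(A3) with absolute constants, for which $K_{REHSS}\ge cL^{4/5}\alpha^{-1/5}$.*

*Proof.* Let $\sigma=L/3$, $Q=\sigma^{4/5}\alpha^{-1/5}$, $m=\lceil Q^3/\sigma^2\rceil$, $h=m^{-1/2}$ and

$$
A=h^2\operatorname{diag}(1,\dots,m+1),\qquad B=h^2\big[\operatorname{diag}(1,\sqrt2,\dots,\sqrt m),\ 0\big].
$$

Then $S=h^2I$, the three assumptions hold, and $a\le2\sigma^2/Q^2$. The matrix $\hat A_\alpha$ is diagonal with entries $\mu_j=1/(a+j/m)$.

Let $X=\{\sigma\sqrt{\mu_j-1}:\mu_j\ge1\}$. A number $t\ge0$ belongs to $X$ exactly when

$$
J(t)=m\Big(\frac{\sigma^2}{\sigma^2+t^2}-a\Big)
$$

is a positive integer. Take $k=\lfloor Q/100\rfloor$, $0\le t\le16k$ and $u=t+1/6$. For small $\alpha$ we have $J(u)>0$ and

$$
J(t)-J(u)\ge\frac{Q^3u}{6(\sigma^2+u^2)^2}\ge\min\Big\{\frac{Q^3}{24u^3},\frac{Q^3}{144\sigma^4}\Big\}\ge1 .
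$$

So Lemma 4 applies with $r=1$ and $\Theta=0$. For $p\in\mathbb P_k$, take $f(x)=p(1+x/\sigma^2)$ and $y=\sigma$. This gives $\max_j|p(\mu_j)|\ge\varepsilon^{1/3}/2>\varepsilon$. By (2.1),

$$
\psi_k(\mathcal P_{REHSS}^{-1}\mathcal A)\ge\psi_k(\hat A_\alpha)>\varepsilon .\qquad∎
$$

### 4.2. The MAC model problem

The matrices in Theorem 3 are artificial, so we now turn to an actual Stokes discretization. Consider the MAC scheme on the unit square, with $h=1/N$, $N\ge2$, and with the tangential velocity and the pressure prescribed on the boundary.

Define $D\in\mathbb R^{N\times(N-1)}$ by $(Dv)_i=v_i-v_{i-1}$, where $v_0=v_N=0$. After multiplying the equations by $h^2$, we have

$$
A=\begin{bmatrix}I\otimes DD^T+D^TD\otimes I&0\\0&DD^T\otimes I+I\otimes D^TD\end{bmatrix},\qquad
B=hG^T,\qquad G=\begin{bmatrix}I\otimes D\\D\otimes I\end{bmatrix}.
$$

Multiplication shows that $AG=G(G^TG)$, and hence $S=h^2I$. Put

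$$
\lambda_{ij}=4\sin^2\frac{i\pi}{2N}+4\sin^2\frac{j\pi}{2N}\asymp h^2(i^2+j^2),\qquad0\le i,j<N .
$$

The eigenvalues of $G^TG$ are the $\lambda_{ij}$ with $i,j\ge1$, and they are at least $16h^2$. Those of $A$ on $\ker B$ are the $\lambda_{ij}$ with $(i,j)\ne(0,0)$, and they are at least $8h^2$. In particular, (A1)–(A3) hold.

We call the numbers $\rho_{ij}=(N/\pi)\sqrt{\lambda_{ij}}$, $i,j\ge1$, the *frequencies*.

**Lemma 5.** *Fix $\eta>0$ and let $N$ be large.*

*(a) Every interval of length 2 in $[0,N/2]$ contains a frequency.*

*(b) If $1\le\rho\le\sqrt N/2$, then $[\rho,\rho+2]$ contains at least $\rho N^{-\eta}$ frequencies at mutual distances at least $1/N$.*

*Proof.* The numbers $\rho_{ii}$ start below $\sqrt2$, increase in steps of at most $\sqrt2$, and end above $N/2$. This proves (a).

For (b), the inequalities $x^2-x^4/3\le\sin^2x\le x^2$ give

$$
0\le i^2+j^2-\rho_{ij}^2\le1/4\qquad\text{when }i^2+j^2\le N/2 .
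$$

For each integer $1\le j\le\rho$ there is an $i\ge1$ with $\rho+1\le\sqrt{i^2+j^2}\le\rho+2$, and then $\rho_{ij}\in[\rho,\rho+2]$. A positive integer not exceeding $N$ has $O(N^{\eta/2})$ representations as a sum of two squares [11, Theorem 338]. So these pairs give at least $\rho N^{-\eta}$ distinct values of $i^2+j^2$. The corresponding frequencies differ by at least $3/(8(\rho+2))\ge1/N$. ∎

**Lemma 6.** *Let $1\le\tau\le N^{2/3}$ and $\gamma>0$. Suppose that $\varphi(\lambda)\asymp\gamma\lambda$ and $\varphi'(\lambda)\asymp\gamma$ on $[\tau^{-2},8]$. Let $\Sigma$ contain $1/\varphi(\lambda_{ij})$ whenever $i,j\ge1$ and $\lambda_{ij}\ge\tau^{-2}$. For fixed $\eta>0$ and large $N$, uniformly in $\tau$ and $\gamma$,*

$$
E_k(\Sigma)\ge1/2\qquad\text{for }k\le\tau N^{-\eta}.
$$

*Proof.* We may assume $k\ge1$. Put $q=8k$, $\sigma=N^{-\eta/2}$ and

$$
t(\rho)=\sigma\big(\gamma/\varphi(\pi^2h^2\rho^2)\big)^{1/2},\qquad N/\tau\le\rho\le N/2 .
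$$

Then $t\asymp\sigma N/\rho$ and $-t'\asymp\sigma N/\rho^2$. In particular, $t(N/\tau+2)>2q$ and $t(N/2-2)\le1/6$. Let $X$ consist of the images of the frequencies under $t$. We check the hypothesis of Lemma 4 with $\delta=N^{-2}$ and $\Theta=0$.

If $t_0\le t(N/2)$, Lemma 5(a) allows $r=1$. Otherwise $t_0=t(\rho+2)$ for some $\rho\ge N/\tau\ge N^{1/3}$. The image of $[\rho,\rho+2]$ is then $[t_0,t_0+\ell]$, where

$$
\ell\asymp\sigma N/\rho^2\asymp t_0^2/(\sigma N).
$$

If $\ell\le1/6$, we again take $r=1$.

If $\ell>1/6$, take $r=\lceil6\ell\rceil\le12\ell$. In this case $\rho\le C\sqrt{\sigma N}\le\sqrt N/2$. Also $r\le C\sigma\rho\le\rho N^{-\eta/4}$, because $\rho^3\ge N$. Lemma 5(b), with $\eta/4$ in place of $\eta$, supplies $r$ points of $X$ in $[t_0,t_0+\ell]$ at mutual distances at least $c\ell/N\ge\delta$. Since $q\le8\sigma N^{2/3}$,

$$
r\log(1/\delta)\le\frac{Ct_0^2\log N}{\sigma N}\le\frac{t_0^2}{6q},
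$$

which also shows that $r\le q$.

For $p\in\mathbb P_k$, now apply Lemma 4 to $f(x)=p(x/(\sigma^2\gamma))$ with $y=0$. ∎

The next lemma describes the HSS spectrum. For an eigenvalue $\lambda=\lambda_{ij}$ we write $\xi=\lambda/\alpha$.

**Lemma 7.** *For the MAC problem, $\mathcal P_{HSS}^{-1}\mathcal A$ has a real eigenvector matrix of condition number at most 2. Its eigenvalues are $1/(1+\omega)$, where $\omega=1/\xi$ for $(i,j)\ne(0,0)$, and $\omega=\omega_\pm$ for $i,j\ge1$. Here $\omega_+>\omega_->0$ are the roots of*

$$
\omega^2-(a+\xi)\omega+a/\xi=0,\tag{4.1}
$$

*and $0.9(a+\xi)\le\omega_+\le a+\xi$.*

*Proof.* The subspace $\ker B\times\{0\}$ gives the eigenvalues $\lambda/(\lambda+\alpha)$, with orthonormal eigenvectors.

Its orthogonal complement is an orthogonal sum of invariant planes spanned by $[Gy/\sqrt\lambda;0]$ and $[0;y]$, where $G^TGy=\lambda y$ and $\|y\|=1$. On such a plane, with $\beta=h\sqrt\lambda$,

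$$
\mathcal P_{HSS}-(1+\omega)\mathcal A=\begin{bmatrix}\alpha-\omega\lambda&(\xi-\omega)\beta\\\omega\beta&\alpha\end{bmatrix}.
$$

The determinant vanishes exactly when (4.1) holds. The assertions about the roots follow from $(a/\xi)/(a+\xi)^2\le h^2/\lambda\le1/16$.

The eigenvectors have slopes $-\omega_\pm\beta/\alpha$, whose product is 1. They can therefore be taken as $(1,-\theta)$ and $(-\theta,1)$, with $\theta=\sqrt{\omega_-/\omega_+}\le1/3$. All singular values of the full eigenvector matrix then lie in $[2/3,4/3]$. ∎

Let $\Sigma_1$ be the set of eigenvalues $1/(1+\omega_+)$, and let $\Sigma_2$ contain the others. On $\Sigma_1$ we have $\omega\ge0.9a$, and on $\Sigma_2$ we have $\omega\le2/\xi\le a/4$. Thus $\Sigma_1$ lies to the left of $\Sigma_2$.

### 4.3. The growth exponents

**Theorem 4.** *Consider the MAC problem with fixed $\varepsilon$, and write $\alpha=h^s$. Define*

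$$
e_{REHSS}(s)=\min\{\tfrac23,\max\{0,\tfrac s2-1\}\},\qquad e_{RHSS}(s)=\tfrac23,
$$

$$
e_{HSS}(s)=\begin{cases}\min\{1,\,1-s/2\},&s\le1,\\ 1/2,&1\le s\le3/2,\\ \min\{s-1,\,2/3\},&s\ge3/2.\end{cases}
$$

*For each of the three preconditioners, $K=N^{e(s)+o(1)}$ as $N\to\infty$. The lower bound is uniform in $s\in\mathbb R$, and the upper bound is uniform for bounded $s$.*

*Proof.* **REHSS and RHSS.** The lower right blocks in (2.1) are symmetric, with eigenvalues $1/(a+\lambda_{ij})$ and $\alpha/\lambda_{ij}$, $i,j\ge1$. The lower bounds follow from Lemma 6:

- For REHSS with $a\le1$, take $\varphi=a+\lambda$ and $\tau=\min\{N^{2/3},a^{-1/2}\}$. For $a>1$ there is nothing to prove.
- For RHSS, take $\varphi=\lambda/\alpha$ and $\tau=N^{2/3}$.

Theorem 1 gives the upper bound for REHSS. Its proof also applies to RHSS: use Lemma 2 for the numbers $8/\lambda_{ij}$, with $\tau=N$ and tolerance $c\varepsilon/(1+\alpha)$.

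**Upper bound for HSS.** By (2.2), it suffices to find a residual polynomial of modulus at most $\varepsilon/2$ on the spectrum.

If $s\le1$, then $\xi\le8a$, and Lemma 7 places every $\omega$ in $[\alpha/72,9a]$. The ratio of the extreme eigenvalues is at most $C\min\{a,N^2\}$, so a Chebyshev polynomial suffices.

If $s\ge1$, put

$$
\tau=\min\{N/a,N^{2/3}\}=N^{\min\{s-1,\,2/3\}}.\tag{4.2}
$$

For $\mu\in\Sigma_1$ we have $0.9((a/N)^2+\lambda)\le\alpha/\mu\le10$. Apply Lemma 2 to the numbers $10\mu/\alpha$, with $N/a$ in the role of its $\tau$. This gives a residual polynomial $p_1$ of degree at most $C\tau$, with zeros in $[\alpha/10,\infty)$ and $|p_1|\le\varepsilon/2$ on $\Sigma_1$.

Let $p_2$ be the product of the factors $1-z/\mu$ over those $\mu\in\Sigma_2$ for which $\lambda\le\tau h^2$. There are at most $C\tau$ of them. Since they lie to the right of $\Sigma_1$, we have $|p_2|\le1$ on $\Sigma_1$ and $|p_1p_2|\le(10/\alpha)^{C\tau}$ on $[0,1]$.

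The rest of $\Sigma_2$ lies in $[\tau/(\tau+2a),1]$. Multiply $p_1p_2$ by a Chebyshev polynomial for this interval, of degree

$$
C\sqrt{1+2a/\tau}\ \tau\log(10/\alpha)\le C(\tau+\sqrt N)\log(10/\alpha).
$$

The product has modulus at most $\varepsilon/2$ on the whole spectrum, which gives the stated exponent.

**Lower bound for HSS.** Fix a small $\eta>0$ and let $N$ be large. We use each part of the spectrum separately, and then both together.

*Step 1.* Let $s\ge1$, with $\tau$ as in (4.2). If $\lambda\ge\tau^{-2}$, then $\xi\ge\max\{1,a\}$. Hence $1+\omega_+\asymp\xi$, and (4.1) gives

$$
\frac{d\omega_+}{d\xi}=\frac{\omega_++a/\xi^2}{\omega_+-\omega_-}\asymp1 .
$$

Lemma 6, with $\varphi=1+\omega_+$ and $\gamma=1/\alpha$, shows that

$$
E_k(\Sigma_1)\ge1/2\qquad\text{for }k\le\tau N^{-\eta}.\tag{4.3}
$$

*Step 2.* For any $s$, put

$$
R=\tfrac12\min\{\sqrt a,N\},\qquad\zeta(\rho)=\pi\rho\,(1+\pi^2\rho^2/a)^{-1/2}.
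$$

Then $\zeta'\asymp1$ on $[0,R]$, and $\Sigma_2$ contains the numbers $\zeta(\rho_{ij})^2/a=\lambda_{ij}/(\lambda_{ij}+\alpha)$.

Let $1\le k\le RN^{-\eta}$, $\sigma=N^{-\eta/2}$ and $X=\{\sigma\zeta(\rho_{ij})\}$. Every $t_0\in[0,16k]$ equals $\sigma\zeta(\rho)$ for some $\rho\le R-2$. By Lemma 5(a), $[t_0,t_0+1/6]$ meets $X$. Lemma 4, with $r=1$ and $\Theta=y=0$, gives

$$
E_k(\Sigma_2)\ge1/2\qquad\text{for }k\le RN^{-\eta}.\tag{4.4}
$$

*Step 3.* Let $1+8\eta\le s\le3/2-4\eta$. Then $N^{8\eta}\le\tau=N/a\le N^{1/2-4\eta}$ and $R=\frac12\sqrt{N/\tau}$. We claim that

$$
E_k(\Sigma_1\cup\Sigma_2)\ge1/4\qquad\text{for }k=\lfloor N^{1/2-4\eta}\rfloor.\tag{4.5}
$$

Suppose instead that $p(z)=\prod_l(1-z/z_l)\in\mathbb P_k$ has modulus below $1/4$ on the spectrum. Replacing each $z_l$ by $|z_l|$ does not increase $|p|$ on the positive axis, so we may assume $z_l>0$.

Put $\rho_0=\sqrt\tau$, $\sigma=\rho_0N^{-3\eta}$ and $X=\{\sigma\zeta(\rho_{ij})\}$. Every $t_0\in[0,16k]$ equals $\sigma\zeta(\rho)$ with $\rho\le CRN^{-\eta}$. Since $\rho_0\le2RN^{-4\eta}$, we have $\rho+2\rho_0\le R\le\sqrt N/2$.

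Apply Lemma 5(b) to $\lfloor\rho_0/3\rfloor$ subintervals of $[\rho+\rho_0,\rho+2\rho_0]$, each of length 2 and at mutual distances at least 1. This gives at least $c\tau N^{-\eta}$ frequencies. Their images in $X$ are at least $N^{-2}$ apart and lie in $[t_0,t_0+r/6]$, where $r=\lceil C\tau N^{-3\eta}\rceil\le8k$. For large $N$ there are at least $r$ of them.

Lemma 4 now applies with $\delta=N^{-2}$, $\Theta=2r\log N$, $f(x)=p(x/(\sigma^2a))$ and $y=\sigma\rho_0$. It yields

$$
p(-\tau/a)\le2^d,\qquad d=\tau N^{-2\eta}.
$$

Since $\log_2(1+u)\ge\min\{1,u\}$ for $u\ge0$, it follows that

$$
\sum_l\min\Big\{1,\frac{\tau}{az_l}\Big\}\le d .
$$

Write $p=p_-p_+$, where the residual polynomial $p_-$ carries the zeros $z_l\le\tau/a$. Then $\deg p_-\le d$. Every $\mu\in\Sigma_1$ is at most $2/a$, so

$$
p_+(\mu)\ge1-\frac2a\sum_{z_l>\tau/a}\frac1{z_l}\ge1-\frac{2d}\tau\ge\frac12 .
$$

Thus $|p_-|<1/2$ on $\Sigma_1$. This contradicts (4.3) and proves (4.5).

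Use (4.4) for $s\le1+8\eta$, (4.3) for $s\ge3/2-4\eta$, and (4.5) in between. In all cases $E_k\ge1/4$ for $k\le\frac12N^{e_{HSS}(s)-5\eta}$, and so $\psi_k\ge1/8$ by (2.2). As $\psi_{2K}\le1/16$, we conclude that $2K_{HSS}>k$. No threshold on $N$ in these three steps depends on $s$, and $\eta$ is arbitrarily small. ∎

**Corollary 1.** *Consider the MAC problem with fixed $\varepsilon$.*

*(a) As $\alpha\to0$, we have $\max_NK_{REHSS}=\alpha^{-1/5+o(1)}$, and every maximizing mesh has $h=\alpha^{3/10+o(1)}$.*

*(b) As $h\to0$,*

$$
\min_\alpha K_{REHSS}=O(1),\qquad\min_\alpha K_{HSS}=h^{-1/2+o(1)},\qquad\min_\alpha K_{RHSS}=h^{-2/3+o(1)}.
$$

*Proof.* For $N=\lceil\alpha^{-3/10}\rceil$ we have $s\to10/3$, so Theorem 4 gives $K_{REHSS}=\alpha^{-1/5+o(1)}$. Theorem 1 gives the matching bound for all meshes. By (3.1), at a maximizing mesh both $h\alpha^{-1/2}$ and $h^{-2/3}$ are at least $\alpha^{-1/5+o(1)}$, which determines $h$. Part (b) follows from Theorem 1 and the uniformity in Theorem 4. ∎

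## 5. Comparison with published experiments

We report no new computations. The following numbers of GMRES(30) restarts for the Q2–P1 channel problem are taken from [14, Table 3].

| Preconditioner | $\alpha$ | $16^2$ | $32^2$ | $64^2$ | $128^2$ | $256^2$ |
|---|---|---|---|---|---|---|
| REHSS | $10^{-4}$ | 3 | 5 | 6 | 5 | 4 |
| REHSS | $10^{-2}$ | 3 | 3 | 3 | 3 | 3 |
| RHSS | $10^{-4}$ | 3 | 5 | 8 | 17 | 42 |
| RHSS | $10^{-2}$ | 3 | 5 | 8 | 16 | 37 |
| HSS | $10^{-4}$ | 5 | 9 | 21 | 48 | 169 |
| HSS | $10^{-2}$ | 6 | 10 | 13 | 15 | 20 |

These runs use restarts and a single right-hand side, so the comparison is only qualitative. The first row rises and falls as the minimum in (3.1) does. The RHSS counts grow almost independently of $\alpha$. On the two finest grids, where $10^{-2}$ is comparable to $h$, HSS overtakes RHSS, as it does for the model problem in Corollary 1.

## 6. Concluding remarks

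For stable two-dimensional Stokes discretizations and a fixed tolerance, REHSS needs $O(1+\alpha^{-1/5})$ GMRES steps on every mesh, and the exponent cannot be lowered. This accounts for its weak dependence on the parameter. Although REHSS was motivated by the limit $\alpha\to0$, its asymptotic advantage comes from keeping $\alpha$ large enough, and $\alpha\asymp h^2$ is a natural choice.

The results concern exact inner solves and the scaling in (A1)–(A3). They do not cover rescaled versions of HSS, or enclosed flows made nonsingular by deleting rows of $B$. The exact exponents are proved for the MAC problem; for general finite elements our lower bounds are logarithmic.
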